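# SHARP HIGH PROBABILITY BOUNDS FOR THE STOCHASTIC BARZILAI–BORWEIN METHOD WITH MOMENTUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barzilai–Borwein (BB) steps make the stochastic momentum method insensitive to scaling, but they also make its step sizes react to the noise. For learning rates $c/\sqrt k$, momentum $\gamma$, noise level $\sigma$ and condition number $\kappa$, Nikolovski and Stojkovska bounded the average of the first $N$ squared gradients with probability $1-\delta$. Their leading term has order $c\kappa^2\sigma^2(1-\gamma)^{-3}\ln(N/\delta)\ln N/\sqrt N$. We reduce it to $c\kappa\sigma^2(1-\gamma)^{-1}\ln(e\kappa)/\sqrt N$, for every $c>0$. We prove the same bound for the last iterate, with $\ln(e\kappa/\delta)$ in place of $\ln(e\kappa)$, and extend it to convex objectives when the steps are safeguarded. For large $\kappa$, both leading terms are attained up to absolute constants by the unmodified method on a three-dimensional quadratic.

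*2020 Mathematics Subject Classification.* 90C15, 90C25.

*Key words and phrases.* stochastic gradient method, Barzilai–Borwein method, momentum, last iterate, high probability convergence, lower bounds.

## 1. INTRODUCTION

This paper concerns the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is smooth and convex and its gradient is observed only through a noisy estimate $g(x,\xi)$. Nikolovski and Stojkovska [16] combine Polyak's momentum method [17] with the step size $\alpha_k$ of Barzilai and Borwein [2]. Their method, called *SGMBB*, is

$$d_k=\gamma d_{k-1}+\mu_k\alpha_kg(x_k,\xi_k),\qquad x_{k+1}=x_k-d_k.\tag{1.2}$$

Suppose that $M^{-1}I\preceq\nabla^2f\preceq m^{-1}I$, that the noise is additive and sub-Gaussian, and put $\kappa=M/m$. Let $\mu_k=c/\sqrt k$, with $c$ at most of order $(1-\gamma)^3/\kappa$. Theorem 1 of [16] bounds $\frac1N\sum_{k\le N}\|\nabla f(x_k)\|^2$, with probability $1-\delta$, by a quantity whose leading term has order

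$$\frac{c\kappa^2\sigma^2}{(1-\gamma)^3}\cdot\frac{\ln(N/\delta)\ln N}{\sqrt N}.\tag{1.3}$$

The proof follows Li and Orabona [12]; see also [13] for averaged gradients of stochastic gradient descent (SGD).

Much more is known when the step sizes are deterministic. High probability bounds for the last function value of SGD are given in [5, 10, 11, 14], including the order $1/N$ under strong convexity. Exact bounds in expectation are given in [6, 9], and the last gradient is bounded in expectation in [19]. Methods based on recursive regularization reach squared gradients of order $1/N$, up to logarithms, on convex functions [1, 7].

These results do not cover (1.2), where the step size depends on the past noise and can change by a factor $\kappa$ in one iteration. For momentum with data-dependent steps, [21] proves convergence in expectation and almost surely for Polyak and Armijo steps, and [3] constructs anytime-valid envelopes. A different stochastic BB method is studied in [20]. We know of no earlier matching upper and lower bounds for a stochastic BB method with momentum.

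We show that, for large $\kappa$, the worst-case leading terms for SGMBB are

$$\frac{c\kappa\sigma^2}{1-\gamma}\cdot\frac{\ln\kappa}{\sqrt N}\quad\text{for the average},\qquad\frac{c\kappa\sigma^2}{1-\gamma}\cdot\frac{\ln(\kappa/\delta)}{\sqrt N}\quad\text{for the last iterate},\tag{1.4}$$

up to absolute constants. Compared with (1.3), both logarithms of $N$ disappear, as do two powers of $1/(1-\gamma)$ and the restriction on $c$. One factor $\kappa$ becomes $\ln\kappa$. This logarithm is necessary: the noise can keep the BB step long while it pushes the gradient up, and then keep it short so that the gradient stays large.

Section 2 recalls the method. Section 3 proves the upper bounds, also for faster decaying learning rates. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. THE BARZILAI–BORWEIN MOMENTUM METHOD

Write $g_k=g(x_k,\xi_k)$ and $\nabla f_k=\nabla f(x_k)$. Fix $x_1$, $\gamma\in[0,1)$, $0<m\le M$ and a deterministic, positive, non-increasing sequence $\{\mu_k\}$. Put

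$$\nu=1-\gamma,\qquad\kappa=M/m.$$

The iteration (1.2) starts with $d_0=0$ and $\alpha_1=1/\|g_1\|$ (take $\alpha_1=m$ if $g_1=0$), so $\|d_1\|\le\mu_1$. For $k\ge2$, the step $\alpha_k$ is the projection onto $[m,M]$ of

$$\frac{s_k^Ts_k}{s_k^Ty_k},\qquad s_k=x_k-x_{k-1},\quad y_k=g(x_k,\xi_{k-1})-g(x_{k-1},\xi_{k-1}).\tag{2.1}$$

If $s_k^Ty_k\le0$, the quotient is replaced by $\alpha_{k-1}$.

Both safeguards appear in [16]. Under the hypotheses of the theorem there, the quotient lies in $[m,M]$ whenever $s_k\ne0$, so the method is exactly Algorithm 1 of [16]. The step $\alpha_1$ depends on $\xi_1$ and need not lie in $[m,M]$, so our analysis starts at $k=2$.

We use the standard change of variables for momentum methods (see [8]):

$$h_k=\frac{\mu_k\alpha_k}{\nu},\qquad u_k=\frac\gamma\nu d_{k-1},\qquad z_k=x_k-u_k.$$

It turns (1.2) into

$$z_{k+1}=z_k-h_kg_k,\qquad u_{k+1}=\gamma(u_k+h_kg_k).\tag{2.2}$$

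## 3. CONVERGENCE ANALYSIS

### 3.1. Assumptions

Let $\{\mathcal F_k\}$ be a filtration such that, for $k\ge2$, the variables $x_1,\dots,x_k,\alpha_k$ are $\mathcal F_k$-measurable and $g_k$ is $\mathcal F_{k+1}$-measurable. Put $\zeta_k=g_k-\nabla f_k$. We assume:

- **(B1)** $f$ has a minimizer $x^*$, $\nabla f$ is $L$-Lipschitz, and $f-\frac\lambda2\|\cdot\|^2$ is convex for some $\lambda\in[0,L]$.
- **(B2)** $\mathbb E[\zeta_k\mid\mathcal F_k]=0$.
- **(B3)** $\mathbb E[\exp(\|\zeta_k\|^2/\sigma^2)\mid\mathcal F_k]\le e$ for some $\sigma>0$.

The value $\lambda=0$ is allowed, and the noise need not be additive. By *setting (S)* we mean the setting of [16]: in addition, $g(x,\xi)=\nabla f(x)+\xi$ and $M^{-1}I\preceq\nabla^2f\preceq m^{-1}I$. There we take $L=1/m$ and $\lambda=1/M$, so that $LM=\kappa$.

For $\delta\in(0,1)$ put $\Lambda=\ln(e\kappa/\delta)$. The letter $C$ denotes absolute constants. The letter $D$ denotes constants that depend only on $L,\lambda,m,M,\gamma,\sigma,\|x_1-x^*\|$ and the sequence $\{\mu_k\}$. Both may change from line to line.

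### 3.2. A Lyapunov function for the gradient

Let $\varphi$ be the convex conjugate of $f$, and let $E(w,q)=f(w)+\varphi(q)-q^Tw\ge0$. For $\tau>0$ define

$$\Psi_\tau(z,u)=\min_{w,q}\Big\{\|q\|^2+\frac2\tau E(w,q)+\frac{\|z-w\|^2+\|u\|^2}{\tau^2}\Big\}.\tag{3.1}$$

The expression in braces is lower semicontinuous and coercive in $(w,q)$, so the minimum is attained. A minimizer can be chosen measurably in $(z,\tau)$ [18, Theorem 14.37]. The function $\Psi_\tau$ is non-increasing in $\tau$, and the choice $(w,q)=(x^*,0)$ gives

$$\Psi_\tau(z,u)\le\frac{\|z-x^*\|^2+\|u\|^2}{\tau^2}.\tag{3.2}$$

The parameter $\tau$ will represent the sum of the remaining step sizes. Grimmer and Shen [9] and Condat and Richtárik [6] use the Moreau envelope with such a parameter to bound function values. The form of (3.1) is motivated by Brezis's estimate for gradients along a convex gradient flow [4].

**Lemma 1.** *Let (B1) hold, let $(w,q)$ attain the minimum in (3.1), and put $a=z-w$ and $E=E(w,q)$. Then*

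$$\nabla f(w)=q+\frac a\tau,\qquad q^Ta\ge E+\frac\lambda2\tau^2\|q\|^2.\tag{3.3}$$

*If $\tau\le2/L$, then $\|\nabla f(z+u)\|^2\le14\Psi_\tau(z,u)$.*

*Proof.* The identity is the optimality condition in $w$. Optimality in $q$ gives $w-\tau q\in\partial\varphi(q)$, so $\varphi(q)=q^T(w-\tau q)-f(w-\tau q)$. By (B1),

$$E=f(w)-f(w-\tau q)-\tau\|q\|^2\le\tau q^T(\nabla f(w)-q)-\frac\lambda2\tau^2\|q\|^2,$$

which is the inequality in (3.3). If $\tau\le2/L$, then

$$\|\nabla f(z+u)\|\le\|\nabla f(w)\|+L\|a+u\|\le\|q\|+\frac{3\|a\|}\tau+\frac{2\|u\|}\tau.$$

The last claim follows from the Cauchy–Schwarz inequality. □

**Lemma 2.** *Let (B1) hold, $0<h\le\nu/(4L)$, $\tau\ge1/L$, $t=h/\tau$ and $\Psi=\Psi_\tau(z,u)$. There is a vector $v$ with $\|v\|^2\le22\Psi$ such that, for every $\zeta$ and every $\tau'\ge\tau-h$, the vector $g=\nabla f(z+u)+\zeta$ satisfies*

$$\Psi_{\tau'}\big(z-hg,\gamma(u+hg)\big)\le\Big(1-\frac{\lambda h}8+\frac{8t^2}\nu\Big)\Psi+t\,v^T\zeta+4t^2\|\zeta\|^2.$$

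*Proof.* By monotonicity we may take $\tau'=(1-t)\tau$. Note that $t\le hL\le\nu/4$. Keep the notation of Lemma 1 and put

$$G=\nabla f(z+u),\quad\Delta=G-\nabla f(w),\quad Q=(a+u)^T\Delta,\quad X=\frac{\|a\|^2+\|u\|^2}{\tau^2}.$$

Thus $\Psi=\|q\|^2+2E/\tau+X$. Cocoercivity [15, Theorem 2.1.5] and (B1) give

$$Q\ge\frac{\|\Delta\|^2}L,\qquad Q\ge\lambda\|a+u\|^2\ge\frac\lambda2\|a\|^2-\lambda\|u\|^2.\tag{3.4}$$

We first estimate $Y=\|a-hG\|^2+\gamma^2\|u+hG\|^2$. By convexity, $\gamma^2\|u+hG\|^2\le\gamma\|u\|^2+\gamma^2h^2\|G\|^2/\nu$. Since $\nu+\gamma^2\le1$,

$$Y\le\|a\|^2-2h\,a^T\nabla f(w)-2hQ+2h\,u^T\Delta+\gamma\|u\|^2+\frac{h^2}\nu\|G\|^2.$$

By (3.3) we have $\|\nabla f(w)\|^2\le2\Psi$. Hence (3.4) gives

$$2u^T\Delta\le L\|u\|^2+Q,\qquad\frac{h^2}\nu\|G\|^2\le\frac{4h^2}\nu\Psi+\frac h2Q,$$

and therefore

$$Y\le\|a\|^2-2h\,a^T\nabla f(w)-\frac h2Q+(\gamma+hL)\|u\|^2+\frac{4h^2}\nu\Psi.$$

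Insert (3.3) and the second bound in (3.4). Since $\gamma\le1-4hL$, the resulting coefficient of $\|u\|^2$ is $\gamma+hL+\lambda h/2\le1-2t-\lambda h/4$. We obtain

$$\frac Y{\tau^2}\le(1-2t)X-t\,\frac{2E}\tau-\frac{\lambda h}4\big(\|q\|^2+X\big)+\frac{4t^2}\nu\Psi.$$

By (3.3), $2E/\tau\le\|q\|^2+X$, so $\|q\|^2+X\ge\Psi/2$. Put $\omega=(1-t)^{-2}\in[1,16/9]$. Since $\omega(1-2t)\le1$,

$$\begin{aligned}\|q\|^2+\frac{2E}{\tau'}+\frac Y{\tau'^2}&\le\|q\|^2+\omega(1-2t)\Big(\frac{2E}\tau+X\Big)-\frac{\lambda h}8\Psi+\frac{8t^2}\nu\Psi\\&\le\Big(1-\frac{\lambda h}8+\frac{8t^2}\nu\Big)\Psi\le\frac32\Psi.\end{aligned}\tag{3.5}$$

Now use the same pair $(w,q)$ in the definition of $\Psi_{\tau'}$ at the new point. With $b=\gamma^2(u+hG)-(a-hG)$,

$$\|a-hg\|^2+\gamma^2\|u+hg\|^2\le Y+2h\,b^T\zeta+2h^2\|\zeta\|^2.$$

Together with (3.5), this proves the stated inequality with $v=2\omega b/\tau$. Finally, $\|b\|^2\le2Y$, so $\|v\|^2\le8\omega Y/\tau'^2\le22\Psi$ by (3.5). □

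### 3.3. High probability analysis

The next lemma adapts the moment generating function recursion of [10] to random coefficients.

**Lemma 3.** *Let (B2) and (B3) hold. Let $Z_k\ge0$, $\rho_k\ge0$ and $v_k$ be $\mathcal F_k$-measurable, and suppose that for $k_0\le k\le N$,*

$$Z_{k+1}\le Z_k+v_k^T\zeta_k+4\rho_k\|\zeta_k\|^2,\qquad\|v_k\|^2\le24\rho_kZ_k.$$

*Fix $B>0$. Conditionally on $\mathcal F_{k_0}$, the following implication holds with probability at least $1-\delta$:*

$$\sum_{k=k_0}^N\rho_k\le B\quad\Longrightarrow\quad Z_{N+1}\le2Z_{k_0}+96\sigma^2B\ln\frac2\delta.$$

*Proof.* For an $\mathcal F_k$-measurable vector $a$ we have the standard bound $\mathbb E[e^{a^T\zeta_k}\mid\mathcal F_k]\le e^{\sigma^2\|a\|^2}$ (compare [12, Lemma 1]). If $\sigma\|a\|\le1$, it follows from $e^x\le x+e^{x^2}$ and Jensen's inequality. Otherwise it follows from $2a^T\zeta_k\le\sigma^2\|a\|^2+\|\zeta_k\|^2/\sigma^2$. The Cauchy–Schwarz inequality then gives

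$$\mathbb E\big[e^{a^T\zeta_k+r\|\zeta_k\|^2}\mid\mathcal F_k\big]\le e^{2\sigma^2\|a\|^2+r\sigma^2},\qquad0\le r\le\frac1{2\sigma^2}.\tag{3.6}$$

Put $\beta_k=48\sigma^2\big(B+\sum_{j=k_0}^{k-1}\rho_j\big)$ and $\theta_k=1-\beta_k/\beta_{k+1}$. Since $\beta_{k+1}$ is $\mathcal F_k$-measurable, (3.6) yields

$$\mathbb E\big[e^{Z_{k+1}/\beta_{k+1}}\mid\mathcal F_k\big]\le\exp\Big(\frac{(1+\theta_k)Z_k}{\beta_{k+1}}+\theta_k\Big)\le\frac{\beta_{k+1}}{\beta_k}e^{Z_k/\beta_k}.$$

Thus $U_k=\beta_k^{-1}e^{Z_k/\beta_k}$ satisfies $\mathbb E[U_{N+1}\mid\mathcal F_{k_0}]\le U_{k_0}$. By Markov's inequality, $U_{N+1}\le U_{k_0}/\delta$ with conditional probability at least $1-\delta$. If $\sum\rho_k\le B$, then $\beta_{N+1}\le2\beta_{k_0}=96\sigma^2B$, and taking logarithms proves the claim. □

**Lemma 4.** *Let (B1)–(B3) hold, $2\le k_0\le J\le N$ and $\mu_{k_0}\le\nu^2/(4LM)$. Put*

$$T_k=\frac1L+\frac m\nu\sum_{j=k}^N\mu_j,\qquad\pi_k=e^{-\lambda T_k/8},\qquad R_k=\|x_k-x^*\|+\frac{\|d_{k-1}\|}\nu.$$

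*Conditionally on $\mathcal F_{k_0}$, with probability at least $1-\delta$,*

$$\|\nabla f_{N+1}\|^2\le C\Big[\frac{LM\mu_J\sigma^2\Lambda}\nu+\frac{\pi_{k_0}R_{k_0}^2}{T_{k_0}^2}+\frac{M^2\sigma^2\Lambda}{\nu^2}\sum_{k=k_0}^{J-1}\frac{\pi_k\mu_k^2}{T_k^2}\Big].\tag{3.7}$$

*Proof.* We would like to apply Lemma 2 with $\tau$ equal to $S_k=1/L+\sum_{j=k}^Nh_j$, but $S_k$ depends on future BB steps. We therefore use the lower estimate $T_k$ until close to the end, and then try all possible values of the remaining sum on a grid. The size of this grid does not depend on $N$.

Let $K$ be the first index in $[k_0,N+1]$ with $T_K\le2\kappa/L$. For $i=1,\dots,\lceil2\kappa^2\rceil$ define

$$\tau_k^i=T_k\quad(k<K),\qquad\tau_k^i=\max\Big\{T_k,\ \frac iL-\sum_{j=K}^{k-1}h_j\Big\}\quad(k\ge K).$$

We have $T_k-T_{k+1}\le h_k\le\nu/(4L)$. Hence each sequence is adapted and satisfies $\tau_k^i\ge1/L$ and $\tau_{k+1}^i\ge\tau_k^i-h_k$.

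Fix $i$ and put

$$t_k=\frac{h_k}{\tau_k^i},\qquad W_k=\pi_k\exp\Big(-\frac8\nu\sum_{j=k_0}^{k-1}t_j^2\Big),\qquad Z_k=W_k\Psi_{\tau_k^i}(z_k,u_k).$$

Then $W_{k+1}$ is $\mathcal F_k$-measurable, and

$$W_{k+1}\le e^{1/32}W_k,\qquad W_{k+1}\Big(1-\frac{\lambda h_k}8+\frac{8t_k^2}\nu\Big)\le W_k.$$

By (2.2) and Lemma 2, the hypotheses of Lemma 3 hold with $\rho_k=W_{k+1}t_k^2$ and $v_k=W_{k+1}t_kv$. Apply Lemma 3 with failure probability $\delta/\lceil2\kappa^2\rceil$ and

$$B=\frac{2LM\mu_J}\nu+\frac{2M^2}{\nu^2}\sum_{k=k_0}^{J-1}\frac{\pi_k\mu_k^2}{T_k^2}.$$

With conditional probability at least $1-\delta$, its implication holds for every $i$.

On this event choose $i=\lceil LS_K\rceil$, which is allowed because $S_K\le\kappa T_K\le2\kappa^2/L$. For $k\ge K$ we then have $S_k\le\tau_k^i\le S_k+1/L$. Hence $\tau_{N+1}^i\le2/L$ and

$$\sum_{k=K}^N\frac{h_k}{(\tau_k^i)^2}\le\sum_{k=K}^N\Big(\frac1{S_{k+1}}-\frac1{S_k}\Big)\le L.$$

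If $K>k_0$, then $T_K\ge\kappa/L$. Since $h_k\le\kappa(T_k-T_{k+1})$, the sum over $k_0\le k<K$ is likewise at most $\kappa/T_K\le L$. Altogether,

$$\sum_{k=k_0}^N\frac{h_k}{(\tau_k^i)^2}\le2L.\tag{3.8}$$

From (3.8) and $h_k\le\nu/(4L)$ we get $\frac8\nu\sum t_k^2\le4$, so $W_{N+1}\ge e^{-5}$. From (3.8) we also get $\sum_{k\ge J}\rho_k\le2LM\mu_J/\nu$. For $k<J$ we have $\rho_k\le2\pi_k(M\mu_k/(\nu T_k))^2$. Thus $\sum\rho_k\le B$, and Lemmas 1 and 3 give

$$\|\nabla f_{N+1}\|^2\le14e^5Z_{N+1}\le14e^5\Big(2Z_{k_0}+96\sigma^2B\ln\frac{6\kappa^2}\delta\Big).$$

Finally, $Z_{k_0}\le2\pi_{k_0}R_{k_0}^2/T_{k_0}^2$ by (3.2), and $\ln(6\kappa^2/\delta)\le2\Lambda$. □

We can now state the main upper bound.

**Theorem 1.** *Let (B1)–(B3) hold, let $\mu_k=c/\sqrt k$ with any $c>0$, and let $N\ge2$. Each of the following holds with probability at least $1-\delta$:*

$$\|\nabla f_{N+1}\|^2\le C\,\frac{cLM\sigma^2}{1-\gamma}\cdot\frac\Lambda{\sqrt N}+D\,\frac{\Lambda\ln N}N\,e^{-\lambda cm\sqrt N/(16\nu)},\tag{3.9}$$

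$$\frac1N\sum_{k=1}^N\|\nabla f_k\|^2\le C\,\frac{cLM\sigma^2}{1-\gamma}\cdot\frac\Lambda{\sqrt N}+D\,\frac{\Lambda\ln^2N}N.\tag{3.10}$$

*If $c\le\nu^2/(4LM)$, then in these two bounds one can take*

$$D=C\Big(\frac{\nu^2\|x_1-x^*\|^2}{c^2m^2}+\frac1{m^2}+\kappa^2\sigma^2\Big).\tag{3.11}$$

*If $\lambda>0$, in particular in setting (S), then for any $c>0$, with probability at least $1-\delta$,*

$$\frac1N\sum_{k=1}^N\|\nabla f_k\|^2\le C\,\frac{cLM\sigma^2}{1-\gamma}\cdot\frac{\ln(e\kappa)}{\sqrt N}+D\,\frac{\ln(N/\delta)}{N^{2/3}}.\tag{3.12}$$

*Proof of (3.9).* Take $J=\lfloor N/2\rfloor+1$. Then

$$\mu_J\le2\mu_N,\qquad T_k\ge\frac{mN\mu_N}{2\nu}\quad(k\le J).\tag{3.13}$$

If $c\le\nu^2/(4LM)$, apply Lemma 4 with $k_0=2$. Since $R_2\le\|x_1-x^*\|+2c/\nu$ and $\sum_{k=2}^N\mu_k^2\le c^2\ln N$, we obtain (3.9) with (3.11).

For general $c$, let $k_0\ge2$ be the first index with $\mu_{k_0}\le\nu^2/(4LM)$. For $k\ge2$,

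$$\|d_k\|\le\|d_{k-1}\|+cM\big(L\|x_k-x^*\|+\|\zeta_k\|\big),\qquad\|x_{k+1}-x^*\|\le\|x_k-x^*\|+\|d_k\|.$$

By (B3) and Markov's inequality, $\max_{2\le j\le2k_0}\|\zeta_j\|^2\le\sigma^2\ln(4ek_0/\delta)$ with probability at least $1-\delta/2$. On this event, induction gives $R_k^2\le D\Lambda$ for $2\le k\le2k_0$. This settles $N<2k_0$. For $N\ge2k_0$, combine it with (3.13) and Lemma 4 at level $\delta/2$.

*Proof of (3.10).* Put $X_k=\|\nabla f_k\|^2$. We use the elementary implication

$$\mathbb P(Y>s)\le e^{-s}\ \text{ for all }s>0\quad\Longrightarrow\quad\mathbb E\,e^{Y/2}\le2.\tag{3.14}$$

For $k\ge3$, write the bound (3.9) for $X_k$ as $b_k\Lambda$. For $k=1,2$ we have $X_k\le L^2(\|x_1-x^*\|+c)^2=:b_k$, which is bounded by (3.11) when $c\le\nu^2/(4LM)$.

By (3.14), $\mathbb E\,e^{X_k/(2b_k)}\le2\sqrt{e\kappa}$. By Jensen's inequality, the same bound holds for $\mathbb E\exp\big(\sum X_k/(2\sum b_k)\big)$. Hence $\sum X_k\le C\Lambda\sum b_k$ with probability at least $1-\delta$, and summing the $b_k$ gives (3.10).

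*Proof of (3.12).* Let $l=\lceil N^{2/3}\rceil$. By (3.10) we may assume that $N$ is large enough for $l\ge k_0$ and $2l<N$. For $2l<k\le N$, apply Lemma 4 with horizon $k-1$, taking both the starting index and $J$ equal to $k-l$. It gives

$$\mathbb P(X_k>A_k+sB_k\mid\mathcal F_{k-l})\le e^{-s}\qquad(s>0),$$

where

$$B_k=\frac{CcLM\sigma^2}{\nu\sqrt k},\qquad A_k=B_k\ln(e\kappa)+CL^2R_{k-l}^2\,e^{-\lambda cmN^{1/6}/(8\nu)}.$$

Put $\bar B=B_{2l}\ge B_k$. By (3.14) and Jensen's inequality,

$$\mathbb E\big[e^{(X_k-A_k)/(2\bar B)}\mid\mathcal F_{k-l}\big]\le2^{B_k/\bar B}.$$

Condition successively within each residue class modulo $l$, and combine the $l$ classes by Hölder's inequality. With sums over $2l<k\le N$, we get

$$\mathbb E\exp\Big(\frac{\sum(X_k-A_k)}{2l\bar B}\Big)\le2^{\sum B_k/(l\bar B)}.$$

Thus, with probability at least $1-\delta/2$,

$$\sum X_k\le\sum A_k+2\sum B_k+2l\bar B\ln(2/\delta),$$

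and here $l\bar B\le DN^{1/3}$.

By (3.9) and a union bound, with probability at least $1-\delta/2$ we also have $X_k\le D\ln(N/\delta)/\sqrt k$ for all $k\le N$. On this event $\sum_{k\le2l}X_k\le DN^{1/3}\ln(N/\delta)$. Moreover $R_k^2\le D\ln(N/\delta)$, because $\|x_k-x^*\|\le\|\nabla f_k\|/\lambda$ and $d_{k-1}=x_{k-1}-x_k$. Hence $\sum A_k\le\ln(e\kappa)\sum B_k+D\ln(N/\delta)$. Adding these estimates proves (3.12). □

Lemma 4 also gives faster rates for other learning rates.

**Corollary 1.** *Let (B1)–(B3) hold, $\mu_k=ck^{-p}$ and $N\ge2$. Each of the following holds with probability at least $1-\delta$.*

*(i) If $p=2/3$, then $\|\nabla f_{N+1}\|^2\le D\Lambda N^{-2/3}$, even when $\lambda=0$.*

*(ii) In setting (S), let $1/2\le p\le1$, with $c\ge16\nu\kappa$ if $p=1$. Then*

$$\|\nabla f_{N+1}\|^2\le C\,\frac{\kappa\mu_N\sigma^2}{1-\gamma}\,\Lambda+\frac{D\Lambda}{N^2}.$$

*Proof.* The bounds (3.13) and the treatment of the first $2k_0$ steps are unchanged. For $1/2<p<1$, the last two terms of (3.7) are at most $D\Lambda N^{2p-2}e^{-\lambda cmN^{1-p}/(16\nu)}$. Together with (3.9), this proves (i), and (ii) for $p<1$.

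For $p=1$ we have $T_k\ge(cm/\nu)\ln(N/k)$, so $\pi_k\le(k/N)^2$. The second term of (3.7) is then at most $D\Lambda/N^2$. By (3.13), the third is at most $2\kappa^2\sigma^2\Lambda/N\le\kappa\mu_N\sigma^2\Lambda/\nu$. □

The leading term in [16, Theorem 1] has the order of $cLM\sigma^2/(\nu\sqrt N)$ multiplied by $\kappa\nu^{-2}\ln(N/\delta)\ln N$. For the same algorithm and learning rates, (3.12) replaces this multiplier by $\ln(e\kappa)$. The starting point and the confidence level affect only the lower order term.

## 4. LOWER BOUNDS

The upper bounds use only that $\alpha_k$ is predictable and lies in $[m,M]$. We now show that, for large $\kappa$, the BB formula itself allows no better bounds. The example is

$$f(x)=\frac{(x^{(1)})^2+(x^{(2)})^2}{2m}+\frac{(x^{(3)})^2}{2M},\qquad x\in\mathbb R^3.\tag{4.1}$$

We call an additive noise *admissible* if it satisfies (B2) and $\|\xi_k\|\le\sigma$. Such a noise satisfies (B3), so we are in setting (S).

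**Theorem 2.** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\max\{\kappa_0,(1-\gamma)^{-2}\}$, let $f$ be given by (4.1), let $x_1$ be arbitrary, and let $\{\mu_k\}$ be as in Corollary 1(ii).*

*(a) For every $\delta\in(0,1/2]$ and all sufficiently large $N$, there is an admissible noise such that, with probability greater than $\delta$,*

$$\|\nabla f_{N+1}\|^2\ge10^{-5}\,\frac{\kappa\mu_N\sigma^2}{1-\gamma}\,\ln\frac\kappa\delta.$$

*(b) For $\mu_k=c/\sqrt k$, there are admissible noises, depending on $N$, such that with probability tending to one,*

$$\frac1N\sum_{k=1}^N\|\nabla f_k\|^2\ge10^{-6}\,\frac{c\kappa\sigma^2}{1-\gamma}\cdot\frac{\ln\kappa}{\sqrt N}.$$

*Proof.* Multiplying $f$ and the noise by $m$ does not change the iterates and multiplies both sides by $m^2$. We may therefore take $m=1$ and $M=\kappa$. Throughout, $\kappa_0$ is a sufficiently large absolute constant, and $N\to\infty$ with all other parameters fixed.

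Put $P=(d_k^{(1)})^2+(d_k^{(2)})^2$ and $Q=(d_k^{(3)})^2$. If $d_k\ne0$, then (2.1) gives $\alpha_{k+1}=(P+Q)/(P+Q/\kappa)$. Hence

$$Q\le9P\ \Rightarrow\ \alpha_{k+1}\le10,\qquad Q\ge\kappa P\ \Rightarrow\ \alpha_{k+1}\ge\kappa/2.\tag{4.2}$$

*Step 1: the noise.* Let $y\ge2$ be a constant chosen in Step 4, and put

$$\mu=\mu_N,\qquad b=\frac{\kappa\mu}\nu,\qquad r=\frac{y\sigma\sqrt b}{20},$$

$$\ell=2+\Big\lceil\frac{\ln(8\kappa^{3/2})}\nu\Big\rceil,\qquad H=\Big\lfloor\frac1b\Big\rfloor,\qquad K=\Big\lfloor\frac{\kappa^{1/3}}{200}\Big\rfloor.$$

Then $b\to0$ and $b\sigma=o(r)$. Since $1/\nu\le\sqrt\kappa$, we have $\ell\le\kappa^{2/3}$.

A *block* consists of $\ell$ consecutive steps, a *group* of $H$ blocks, and a *window* of $2K$ groups. A window has at most $\kappa/(100b)\le N/8$ steps. Fill the range $\lceil N/2\rceil<k\le N$ with as many consecutive windows as fit, the last one ending at $N$. They cover at least $N/4$ steps, and $\mu\le\mu_k\le2\mu$ on them. Before the first window the noise is zero.

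Inside the windows write $\hat d_k=d_k/(\mu\sigma)=\bar d_k+\eta_k$, where

$$\bar d_k=\gamma\hat d_{k-1}+\frac{\mu_k\alpha_k}{\mu\sigma}\nabla f_k,\qquad\eta_k=\frac{\mu_k\alpha_k}{\mu\sigma}\xi_k.$$

Let $\varepsilon_k$ be independent uniform signs, and let $e_1,e_2,e_3$ be the coordinate vectors. We prescribe $\xi_k$ through three kinds of step:

- *release:* $\eta_k=\frac12\varepsilon_ke_3$;
- *kick:* $\eta_k=\frac\kappa2\varepsilon_ke_1$;
- *brake:* $\eta_k=\frac23|\bar d_k^{(3)}|\varepsilon_ke_2$ if $|\bar d_k^{(2)}|<\frac13|\bar d_k^{(3)}|$, and $\eta_k=0$ otherwise.

A block is *idle* if $|x_k^{(1)}|\ge r$ at some step of an earlier block of the same window. It then consists of $\ell$ brakes. Otherwise it is *active*, and consists of a release, a kick and $\ell-2$ brakes. In particular, the first block of every window is active.

If a prescribed $\xi_k$ has norm greater than $\sigma$, we replace it by zero. All these decisions are made before $\varepsilon_k$ is drawn, so the noise is admissible.

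*Step 2: the BB steps.* Put $\theta=1/(4\sqrt\kappa)$. Let $\mathcal G$ be the event that $\|\nabla f_k\|\le\nu\theta\sigma/(4\kappa)$ at all steps of all windows. The constants in Corollary 1(ii) are uniform over admissible noises. Applying it with failure probability $N^{-2}$ at each step shows that $\mathbb P(\mathcal G)\to1$. In Steps 2 and 3 we work on $\mathcal G$, where

$$|\bar d_k^{(i)}|\le\gamma|\hat d_{k-1}^{(i)}|+\nu\theta/2,\qquad i=1,2,3.\tag{4.3}$$

We show by induction that every block is entered with $\|\hat d\|_\infty\le\theta$ and that no prescribed noise is replaced. Along the noise-free trajectory, $\nabla f_k\to0$ by Corollary 1. Since $\gamma\mu_{k-1}/\mu_k\to\gamma<1$, (1.2) gives $d_k/\mu_k\to0$. So the first block is entered as claimed. Within an active block the following happens.

- The release has $\|\xi_k\|\le\sigma/2$. After it, the first two coordinates of $\hat d$ have modulus at most $\theta$, and $\frac12-\theta\le|\hat d^{(3)}|\le1$. Since $(\frac12-\theta)^2\ge\frac18=2\kappa\theta^2$, the next BB step is at least $\kappa/2$ by (4.2).
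- The kick therefore has $\|\xi_k\|\le\sigma$. After it, $|\hat d^{(1)}|\ge1\ge|\hat d^{(3)}|$ and $\|\hat d\|_\infty\le\kappa$. The next BB step is at most $10$.
- At every brake, $|\bar d_k^{(3)}|\le1$ by (4.3), so $\|\xi_k\|\le\sigma$. After it, $|\hat d_k^{(2)}|\ge\frac13|\hat d_k^{(3)}|$ and $\|\hat d_k\|_\infty\le\|\bar d_k\|_\infty$. The next BB step is again at most $10$. This also holds if $d_k=0$, because the previous step is then retained.

By (4.3), the block ends with $\|\hat d\|_\infty\le\gamma^{\ell-2}\kappa+\theta/2\le\theta$. The statement about brakes also applies to idle blocks, which therefore preserve this bound. This completes the induction.

Call the kicks and the very first release *exceptional*. We have shown that $h_k\le20b/\kappa$ at all other steps, while $h_k\le2b$ always. Hence the $h_k$ of a group sum to at most $H(4b+20b\ell/\kappa)\le5$. The non-exceptional $h_k$ of a window sum to at most $1/5$.

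*Step 3: a large gradient is reached and kept.* We have $|u_k^{(1)}|\le b\sigma$, and only kicks add noise to the first coordinate. Summing (2.2), we get for $j<k$

$$\Big|x_k^{(1)}-x_j^{(1)}+\frac{b\sigma}2\sum_{\text{kicks }i\in[j,k)}\varepsilon_i\Big|\le2b\sigma+\sum_{i=j}^{k-1}h_i|x_i^{(1)}|.\tag{4.4}$$

Call a window *successful* if, in one of its first $K$ groups, the $H$ signs at the second steps of the blocks have a sum of modulus greater than $y\sqrt H$. This event depends only on the signs in that window.

Suppose that a window is successful and that $|x_k^{(1)}|<r$ throughout its first half. Then all blocks of that half are active. Applying (4.4) from the first to the last step of the group in question gives

$$\tfrac12b\sigma y\sqrt H\le7r+2b\sigma.$$

The left side equals $(10-o(1))r$, which is a contradiction. So a successful window has a step $j$ in its first half with $X:=|x_j^{(1)}|\ge r$.

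All blocks of the window after the one containing $j$ are idle. From step $j$ on, the window therefore contains at most one kick, and its $h_i$ sum to at most $1/5+4b\le1/4$. Let $\Omega$ be the maximum of $|x_k^{(1)}-x_j^{(1)}|$ for $k$ from $j$ up to the index following the window. By (4.4),

$$\Omega\le3b\sigma+(X+\Omega)/4,$$

so $\Omega\le X/3+4b\sigma\le X/2$. Thus, throughout the second half of a successful window and at the index following it,

$$\|\nabla f_k\|^2\ge\frac{r^2}4=\frac{y^2}{1600}\cdot\frac{\kappa\mu_N\sigma^2}\nu.\tag{4.5}$$

*Step 4: probabilities.* Let $\chi$ be a standard normal variable. By the central limit theorem, the probability that a given window is successful tends to

$$p_*=1-\big(1-\mathbb P(|\chi|>y)\big)^K.$$

For $y\ge2$ we have $\mathbb P(|\chi|>y)\ge e^{-y^2}$.

For (a), take $y^2=\frac14\max\{\ln\kappa,\ln(1/\delta)\}\ge\frac18\ln(\kappa/\delta)$. If $\delta\ge1/\kappa$, then $p_*\ge1-\exp(-K\kappa^{-1/4})>3/4$. If $\delta<1/\kappa$, then $p_*\ge\delta^{1/4}$. In both cases $p_*>\delta$. Since $\mathbb P(\mathcal G)\to1$, (4.5) for the last window proves (a).

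For (b), take $y^2=\frac14\ln\kappa$, so that $p_*>3/4$. The successes of different windows are independent, and the number of windows tends to infinity. With probability tending to one, $\mathcal G$ holds and at least half of the windows are successful. Then (4.5) holds at $N/16$ or more indices $k\le N$, which proves (b). □

## 5. CONCLUSIONS

Under the assumptions of [16], and for $\kappa\ge\max\{\kappa_0,(1-\gamma)^{-2}\}$, Theorems 1 and 2 determine the worst-case leading terms (1.4) of SGMBB up to absolute constants, which we have not optimized. For the last iterate the bounds also match for the faster learning rates of Corollary 1(ii), including the order $1/N$.

With the constant multiplier $\alpha_k=1/L$, Theorem 1 gives a leading term free of $\kappa$. At a fixed confidence level and equal learning rates, scale invariance through BB steps therefore costs a factor of order $\kappa\ln\kappa$ in the worst case.

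The lower bound uses martingale noise that depends on the trajectory, as the assumptions of [16] allow. We leave open the sharp dependence on $\kappa$ for independent, identically distributed noise, and for very strong momentum, $1-\gamma<\kappa^{-1/2}$.
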